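\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{indentfirst}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\title{Approximate normality of typical eigenfunctions\\ below twice the curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study eigenfunctions of the Witten Laplacian $\Delta_w=\Delta-\nabla H$ on a closed connected manifold whose Bakry--\'Emery Ricci tensor is at least $\rho>0$. For any $k$ orthonormal eigenfunctions with eigenvalues in $(0,(2-\delta)\rho]$, we prove that the value distribution of a random normalized linear combination is on average within $C_\delta/k$ of the standard normal law in total variation. The constant depends only on $\delta$. If the eigenvalues coincide, then for each $d\le k$ the span contains a $d$-dimensional subspace in which every normalized function is within $C_\delta\sqrt{d/k}$ of normal. The main step is a dimension-free bound on the conditional covariance of the exchangeable pair built from the diffusion. The same argument shows that in dimension $n$ at most $8n/\delta$ eigenvalues lie in the above range. Finally, we show by examples that the threshold $2\rho$, the rate $1/k$ and the order $n/\delta$ are optimal.
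\end{abstract}

\section{Introduction}

Stein's method of exchangeable pairs \cite{stein} compares a random variable $W$ with a small reversible perturbation of itself. If the conditional mean of the increment is linear in $W$ and its conditional variance is nearly constant, then $W$ is nearly normal. In \cite{meckes}, E.~Meckes observed that Laplace eigenfunctions satisfy the first condition automatically. Du \cite{du} built the pair from a diffusion on the manifold and so extended her result to the Witten Laplacian. For a normalized eigenfunction $f$ with $\Delta_wf=-\nu f$, a point $X$ drawn from the invariant measure and a standard normal $Z$, the method gives
\begin{equation}\label{stein}
d_{TV}(f(X),Z)\le\frac2\nu\,\E\big|\,\norm{\nabla f(X)}^2-\nu\,\big|\ .
\end{equation}
The right side need not be small. In \cite{meckes,du} it is estimated on spheres and tori, where the eigenfunctions are known explicitly.

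In this article we ask when curvature alone makes it small. Suppose that $Ric_H:=Ric+\nabla^2H\ge\rho g$ with $\rho>0$, so that all nonzero eigenvalues are at least $\rho$. The earlier answers known to us are stability theorems for this inequality. Bertrand and Fathi \cite{bf}, following the Euclidean work \cite{cf}, bound the right side of \eqref{stein} by a multiple of $\sqrt{\nu/\rho-1}$ for $\nu$ near $\rho$; see also \cite{fgs}. Such bounds give a central limit theorem only when $\nu/\rho\to1$. For a single eigenfunction this is unavoidable, as a sphere of fixed dimension shows. The question therefore becomes the following: \emph{for which values of $\nu/\rho$ must a typical member of a large eigenspace be nearly normal?}

Our main purpose is to show that the threshold is $\nu/\rho=2$. Let $f_1,\dots,f_k$ be any orthonormal eigenfunctions with eigenvalues in $(0,(2-\delta)\rho]$, on a closed connected manifold with $Ric_H\ge\rho g$. Theorem \ref{main} states that
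\begin{equation}\label{intro}
\int_{S^{k-1}}d_{TV}\Big(\sum_{a=1}^k\theta_af_a(X),Z\Big)\,d\theta\le\frac{C_\delta}k\ .
\end{equation}
The constant does not depend on the manifold, its dimension or the weight. Thus the rate $1/k$ for linear statistics on $S^{k-1}$, recovered in \cite[Corollary 4.2]{du}, needs no symmetry. The eigenvalues may be distinct, so \eqref{intro} also covers perturbations of the metric and the weight that split an eigenspace. When they are equal, Theorem \ref{subspace} gives subspaces of dimension proportional to $k$ on which \eqref{stein} is small for every normalized function. In the other direction, for each $\eta>0$ there are manifolds whose first eigenvalue is below $(2+\eta)\rho$ and has arbitrarily large multiplicity, while every normalized first eigenfunction is at distance at least $1/25$ from $Z$.

Inequality \eqref{intro} concerns random projections of the vector $W=(f_a(X))_a$. By work of Sudakov \cite{sud} and Diaconis and Freedman \cite{df}, these are nearly normal once $|W|$ is concentrated. For log-concave vectors that concentration is the core of Klartag's central limit theorem \cite{k07}. The rate $1/k$ was found for independent coordinates by Klartag and Sodin \cite{ks}, and up to a logarithm under a second order correlation condition by Bobkov, Chistyakov and G\"otze \cite{bcg}. For log-concave vectors see \cite{hu,k26}. Our $W$ in general has neither independent coordinates nor a log-concave law, and the new point is that it concentrates anyway. We deduce this from the Bochner formula, read as a matrix inequality, and from the symmetry of the triple products $\E[f_af_bf_j]$. Combining identities for triple products with positivity is close in spirit to the bootstrap bounds of Bonifacio and Hinterbichler \cite{bh} for Einstein manifolds.

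The same estimate counts eigenvalues. In dimension $n$, at most $8n/\delta$ of them lie in $(0,(2-\delta)\rho]$. For Euclidean space with a uniformly convex potential, E.~Milman's comparison with the Gaussian spectrum \cite{mil} gives the bound $n$. That comparison fails on curved spaces, for high eigenvalues even up to a constant factor \cite{mil,dm}. For $H=0$, the heat trace comparison of B\'erard and Gallot (see \cite[(1.3)]{mil}) gives a bound of order $n^{2-\delta}$.

The paper is arranged as follows. Section 1.1 fixes notation. Section 2 recalls the exchangeable pair and derives identities for its conditional covariance. Section 3 bounds this covariance below the threshold and counts eigenvalues. Section 4 applies \eqref{stein} on large subspaces. In Section 5 we prove an approximation theorem for random projections and deduce \eqref{intro}. The last section contains the examples.

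\subsection{Notation}

Throughout, $(M,g)$ is a closed connected Riemannian manifold of dimension $n$, $H$ is smooth, and $\mu$ is the probability measure proportional to $e^{-H}dx$. The point $X$ has law $\mu$, and we write $\E u$ for $\E u(X)$. We assume $Ric_H\ge\rho g$ with $\rho>0$, and $\delta\in(0,1]$. Rescaling the metric does not change value distributions, so \emph{we take $\rho=1$ except in statements where $\rho$ appears}.

Let $f_0=1,f_1,f_2,\dots$ be a real orthonormal basis of $L^2(\mu)$ with $\Delta_wf_j=-\nu_jf_j$ and $0=\nu_0<\nu_1\le\nu_2\le\cdots$. We call the $\nu_j$ the eigenvalues. For a suitable choice of the basis, any finite orthonormal family of nonconstant eigenfunctions is $(f_a)_{a\in I}$ with $I\subset\{1,2,\dots\}$.

For matrices and tensors $\norm{\cdot}$ is the Hilbert--Schmidt norm and $\norm\cdot_{op}$ is the operator norm. The $L^p$ norm is $\norm\cdot_p$, and $d\theta$ is the uniform probability measure on a sphere. We put $d_{TV}(U,V)=\sup_S|\PP(U\in S)-\PP(V\in S)|$, with $S$ ranging over Borel sets. Unless stated otherwise, $C$ and $c$ are positive absolute constants, and $C_\delta$ denotes a constant of the form $(2/\delta)^C$.

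We use two standard facts from \cite{bgl}. The first is the Bochner formula
\begin{equation}\label{bochner}
\tfrac12\Delta_w\norm{\nabla u}^2-\ip{\nabla u}{\nabla\Delta_wu}=\norm{\nabla^2u}^2+Ric_H(\nabla u,\nabla u)\ .
\end{equation}
Integrating it gives $\nu_1\ge1$ and
\begin{equation}\label{hess}
\E\norm{\nabla^2u}^2\le\E(\Delta_wu)^2-\E\norm{\nabla u}^2\ .
\end{equation}
The second is hypercontractivity: $\norm{e^{t\Delta_w}u}_p\le\norm u_2$ when $p=1+e^{2t}$. Hence, if $u$ is a combination of eigenfunctions with eigenvalues at most $2$, then
\begin{equation}\label{low}
\E\norm{\nabla^2u}^2\le2\norm u_2^2\ ,\qquad\norm u_8\le7\norm u_2\ .
\end{equation}

\section{The covariance of the exchangeable pair}

Fix $I$ and put $F=(f_a)_{a\in I}$ and $\Lambda=\diag(\nu_a)_{a\in I}$. Let $X_t$ be the diffusion with generator $\Delta_w$ started at $X$. By reversibility, $W=F(X)$ and $W_t=F(X_t)$ are exchangeable. As in \cite[Section 3]{du},
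$$\E[W_t-W\,|\,X]=-t\Lambda W+O(t^2)\ ,\qquad\E[(W_t-W)(W_t-W)^T\,|\,X]=2t\,\Gamma(X)+O(t^2)\ ,$$
where $\Gamma$ is the positive semidefinite matrix with entries $\Gamma_{ab}=\ip{\nabla f_a}{\nabla f_b}$, $a,b\in I$. For a single eigenfunction, exchangeability as $t\to0$ is the integration by parts
$$\nu\,\E[f\psi(f)]=\E[\psi'(f)\norm{\nabla f}^2]\ .$$
This gives \eqref{stein}, because the Stein equation for a continuous test function with values in $[0,1]$ has a solution with $|\psi'|\le2$.

We measure the size of $\Gamma$ by a quadratic form. For a real matrix $A$, possibly rectangular, indexed by finite sets of positive integers, define
$$G_A=\sum_{a,b}A_{ab}\,\nabla f_a\otimes\nabla f_b\ ,\qquad Q(A)=\E\norm{G_A}^2\ .$$
If $A$ is indexed by $I\times I$, then $Q(A)=\Tr(A^TT(A))$, where $T(A)=\E[\Gamma A\Gamma]$ defines a self-adjoint operator on matrices. For $A=\diag(w)$ we write $G_w$ and $Q(w)$, so that
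$$Q(w)=\sum_{a,b\in I}w_aw_b\,\E\Gamma_{ab}^2\ .$$
Let $K(I)$ be the maximum of $Q(A)$ over $I\times I$ matrices with $\norm A=1$, and put $K(\emptyset)=0$. This number depends only on the span of $(f_a)_{a\in I}$. It increases with $I$ and is at least $1$ if $I\ne\emptyset$.

\begin{lem}\label{svd}
If $Y$ is indexed by $I\times I'$, then $Q(Y)\le\sqrt{K(I)K(I')}\,\norm Y^2$. For $I\neq\emptyset$ there is a positive semidefinite $A$ with $\norm A=1$ and $T(A)=K(I)A$.
\end{lem}
\begin{proof}
A singular value decomposition of $Y$ gives $G_Y=\sum_is_i\nabla u_i\otimes\nabla v_i$ with $s_i\ge0$. Put $A_1=(YY^T)^{1/2}$ and $A_2=(Y^TY)^{1/2}$. Then $G_{A_1}=\sum s_i\nabla u_i\otimes\nabla u_i$ and $G_{A_2}=\sum s_i\nabla v_i\otimes\nabla v_i$. By Cauchy--Schwarz,
$$\norm{G_Y}^2=\sum_{i,l}s_is_l\ip{\nabla u_i}{\nabla u_l}\ip{\nabla v_i}{\nabla v_l}\le\norm{G_{A_1}}\,\norm{G_{A_2}}\ .$$
So $Q(Y)\le\sqrt{Q(A_1)Q(A_2)}$, and $\norm{A_1}=\norm{A_2}=\norm Y$. This proves the first claim. If $I'=I$ and $Y$ is a maximizer, then so is $A_1$. A maximizer of a quadratic form on the unit sphere is an eigenvector.
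\end{proof}

Next we expand $\Gamma$ in the eigenbasis. Put $c_{abj}=\E[f_af_bf_j]$ and $\gamma_{abj}=\E[\Gamma_{ab}f_j]$. With $\gamma_j=(\gamma_{abj})_{a,b\in I}$ we have $\Gamma=\sum_{j\ge0}\gamma_jf_j$. Expansions of smooth functions converge with all derivatives, which justifies the termwise operations below.

\begin{lem}
For all $a,b,j\ge0$,
\begin{align}
\gamma_{abj}&=\tfrac12(\nu_a+\nu_b-\nu_j)\,c_{abj}\ ,\label{tr1}\\
\E\,\nabla^2f_a(\nabla f_b,\nabla f_j)&=\tfrac14\big(\nu_a^2-(\nu_b-\nu_j)^2\big)c_{abj}=\tfrac12(\nu_a+\nu_j-\nu_b)\,\gamma_{abj}\ .\label{tr2}
\end{align}
\end{lem}
\begin{proof}
For \eqref{tr1}, integrate $\Delta_w(f_af_b)=2\Gamma_{ab}-(\nu_a+\nu_b)f_af_b$ against $f_j$. For \eqref{tr2}, use
$$2\nabla^2f_a(\nabla f_b,\nabla f_j)=\ip{\nabla f_b}{\nabla\Gamma_{aj}}+\ip{\nabla f_j}{\nabla\Gamma_{ab}}-\ip{\nabla f_a}{\nabla\Gamma_{bj}}\ .$$
The right side has mean $\nu_b\gamma_{ajb}+\nu_j\gamma_{abj}-\nu_a\gamma_{bja}$. Now substitute \eqref{tr1}.
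\end{proof}

The curvature assumption gives the following inequality, from which all bounds in Section 3 start.

\begin{lem}\label{pos}
Let $A$ be a positive semidefinite $I\times I$ matrix, and put $t_j=\Tr(A\gamma_jA\gamma_j)$. Then $t_j\ge0$, $\sum_{j\ge0}t_j=Q(A)$, and
\begin{equation}\label{key}
\sum_{j\ge0}(\nu_j+2)\,t_j\le\Tr\big((A\Lambda+\Lambda A)\,T(A)\big)\ .
\end{equation}
\end{lem}
\begin{proof}
We have $t_j=\norm{A^{1/2}\gamma_jA^{1/2}}^2$, and Parseval's identity gives the sum. Apply \eqref{bochner} to all linear combinations of the $f_a$, $a\in I$. This shows that
$$B=\Delta_w\Gamma+\Lambda\Gamma+\Gamma\Lambda-2\Gamma$$
is positive semidefinite at every point. So is $A\Gamma A$. Hence $\E\Tr(BA\Gamma A)\ge0$, which is \eqref{key}.
\end{proof}

The form $Q$ also controls the fluctuations of $|W|^2$ and of $\Tr\Gamma$.

\begin{lem}\label{var}
Suppose that $\nu_a\le2$ for all $a\in I$. For every $w\in\R^I$,
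$$\Var\Big(\sum_aw_af_a^2\Big)\le16\,Q(w)\ .$$
If $w\ge0$, or if all $\nu_a$ with $a\in I$ are equal, then also $\Var(\sum_aw_a\Gamma_{aa})\le100\,Q(w)$.
\end{lem}
\begin{proof}
Let $u=\sum w_af_a^2$. By \eqref{tr2}, $\E\ip{\nabla^2f_i}{G_w}=\frac14\nu_i^2\,\E[f_iu]$ for every $i$. Multiply by $\E[f_iu]$, sum over $i$ and use \eqref{hess}:
$$\tfrac14\norm{\Delta_wu}_2^2=\E\ip{\nabla^2u}{G_w}\le\norm{\Delta_wu}_2\sqrt{Q(w)}\ .$$
Thus $\Var u\le\norm{\Delta_wu}_2^2\le16Q(w)$. Next,
$$\sum_aw_a\Gamma_{aa}=\tfrac12\Delta_wu+\sum_a\nu_aw_af_a^2$$
has standard deviation at most $2\sqrt{Q(w)}+4\sqrt{Q(\Lambda w)}$. In both stated cases $Q(\Lambda w)\le4Q(w)$.
\end{proof}

\section{Bounding the covariance below twice the curvature}

The sum $\E\norm\Gamma^2=\sum_{a,b\in I}\E\Gamma_{ab}^2$ has $|I|^2$ terms. We show that below the threshold it is only of order $|I|$, as it would be for functions of independent coordinates. The simplest case is the first eigenspace.

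\begin{lem}\label{first}
If $\nu_a=\nu_1\le2-\delta$ for all $a\in I$, then $K(I)\le8/\delta$.
\end{lem}
\begin{proof}
Take $A$ from Lemma \ref{svd} and write $K=K(I)$. Since $\gamma_0=\Lambda$, we have $t_0=\nu_1^2$. The left side of \eqref{key} is at least $(\nu_1+2)K-\nu_1^3$, and the right side equals $2\nu_1K$. So $(2-\nu_1)K\le\nu_1^3$.
\end{proof}

For higher eigenvalues, the terms of \eqref{key} with small $\nu_j$ have the wrong sign. If $I$ contains all the low eigenfunctions, a suitable weight lets us cancel these terms against their permutations.

\begin{lem}\label{full}
Let $I=\{a\ge1:\nu_a\le2-\delta\}$ and $w_a=\nu_a^{-4}$. Then $Q(w)\le\delta^{-1}\sum_{a\in I}\nu_a^{-5}$.
\end{lem}
\begin{proof}
Put $\ell=2-\delta$ and $x_{abj}=\nu_a+\nu_b-\nu_j$. For $A=\diag(w)$, inequality \eqref{key} reads $\sum w_aw_b(2-x_{abj})\gamma_{abj}^2\le0$, that is,
$$\delta\,Q(w)\le\sum_{a,b\in I}\ \sum_{j\ge0}w_aw_b\,(x_{abj}-\ell)\,\gamma_{abj}^2\ .$$
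The terms with $j=0$ add up to $\sum_aw_a^2\nu_a^2(2\nu_a-\ell)\le\sum_a\nu_a^{-5}$. The terms with $\nu_j>\ell$ are nonpositive. By \eqref{tr1}, the remaining terms add up to
$$-\frac14\sum_{a,b,j\in I}w_aw_bw_j\,c_{abj}^2\cdot\nu_j^4\,x_{abj}^2\,(\ell-x_{abj})\ .$$
We claim that this is nonpositive. The factor $w_aw_bw_jc_{abj}^2$ is symmetric in the three indices. So it suffices to show that, for $\ell\ge p\ge q\ge r\ge1$,
\begin{equation}\label{elem}
r^4x^2(\ell-x)+q^4y^2(\ell-y)+p^4z^2(\ell-z)\ge0\ ,
\end{equation}
where $x=p+q-r$, $y=p+r-q$ and $z=q+r-p$.

The last term is nonnegative because $z\le r$. Since $y\le x$ and $x+y=2p\le2\ell$, we have $\ell-y\ge|\ell-x|$. Since $y\ge r$,
$$\frac xy=1+\frac{2(q-r)}y\le1+\frac{2(q-r)}r\le\frac{q^2}{r^2}\ .$$
Hence $r^4x^2\le q^4y^2$, and the second term of \eqref{elem} is at least the absolute value of the first.
\end{proof}

An arbitrary family, such as a single eigenspace, may be much smaller than the set in Lemma \ref{full}. For such families we argue by induction on the spectral range. The bad terms at level $\ell$ involve only eigenvalues up to about $2\ell-2$, and $2\ell-2<\ell$ exactly when $\ell<2$.

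\begin{lem}\label{general}
If $\nu_a\le2-\delta$ for all $a\in I$, then $K(I)\le C_\delta$.
\end{lem}
\begin{proof}
For $m\ge0$ put
$$\delta_m=(2/3)^m,\quad\ell_m=2-\delta_m,\quad I_m=\{a\ge1:\nu_a\le\ell_m\},\quad K_m=K(I_m)\ .$$
Let $J_0=I_0$ and $J_i=I_i\setminus I_{i-1}$ for $i\ge1$. It suffices to prove $K_m\le C^{m+1}$, since we can then take the least $m$ with $\delta_m\le\delta$.

Fix $m$ with $I_m\ne\emptyset$. Take the matrix $A$ of Lemma \ref{svd} for $I_m$, and the numbers $t_j$ of Lemma \ref{pos}. Since $T(A)=K_mA$, the right side of \eqref{key} is $2K_m\Tr(\Lambda A^2)\le2\ell_mK_m$. Therefore
$$\sum_{j\ge0}(\nu_j-2+2\delta_m)\,t_j\le0\ .$$
We have $t_0\le4$. If $j\in J_i$ with $i<m$, then $\nu_j>2-\frac32\delta_i$. All other $j\ge1$ satisfy $\nu_j>2-\frac32\delta_m$. It follows that
\begin{equation}\label{rec}
\frac{\delta_m}2K_m\le8+\frac32\sum_{i<m}\delta_i\sum_{j\in J_i}t_j\ .
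\end{equation}

Fix $i<m$. Put $\kappa_i=\delta_m$ if $i\le1$, and $\kappa_i=1/3$ if $i\ge2$. Since $\ell_1=4/3$, in both cases
$$1+\nu_j-\nu_b\ge\kappa_i\qquad(j\in J_i,\ b\in I_m)\ .$$
Let $\theta\in\R^{I_m}$ be a unit vector and let $Y$ be an $I_m\times J_i$ matrix with $\norm Y=1$. For $s\ge0$ set
$$u_s=\sum_ae^{-s\nu_a}\theta_af_a\ ,\qquad(Y_s)_{bj}=e^{s(\nu_b-\nu_j)}Y_{bj}\ .$$
By \eqref{tr2},
$$\sum_{a,b,j}\theta_aY_{bj}\gamma_{abj}=2\int_0^\infty\E\ip{\nabla^2u_s}{G_{Y_s}}\,ds\ .$$
By \eqref{low}, $\E\norm{\nabla^2u_s}^2\le2e^{-2s}$. By Lemma \ref{svd}, $Q(Y_s)\le\sqrt{K_mK_i}\,e^{2s(1-\kappa_i)}$. So the last display is at most $2\sqrt2\,\kappa_i^{-1}(K_mK_i)^{1/4}$. Taking the supremum over $Y$ gives
$$\sum_{j\in J_i}|\gamma_j\theta|^2\le8\kappa_i^{-2}\sqrt{K_mK_i}\ .$$
Apply this to the columns of $A$, by homogeneity. Since $t_j\le\norm{\gamma_jA}^2$ and $\norm A=1$, we get $\sum_{j\in J_i}t_j\le8\kappa_i^{-2}\sqrt{K_mK_i}$.

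Insert this in \eqref{rec} and divide by $\sqrt{K_m}\ge1$. The numbers $y_m=\delta_m\sqrt{K_m}$ then satisfy
$$y_m\le16+24\sum_{i<m}\kappa_i^{-2}y_i\ ,$$
which also holds if $I_m=\emptyset$. Thus $y_0,y_1\le C$, and $y_m\le C(9/4)^m+216\sum_{i<m}y_i$ for $m\ge2$. So $y_m$ grows at most exponentially, and hence so does $K_m$.
\end{proof}

We collect the three lemmas.

\begin{thm}\label{cov}
Let $M$ be closed and connected of dimension $n$, with $Ric_H\ge\rho g$ and $\rho>0$. Let $(f_a)_{a\in I}$ be $k$ orthonormal eigenfunctions with eigenvalues in $(0,(2-\delta)\rho]$. Then
$$\sum_{a,b\in I}\E\ip{\nabla f_a}{\nabla f_b}^2\le C_\delta\,\rho^2k\qquad\text{and}\qquad k\le\frac{(2-\delta)^3}{\delta}\,n\ .$$
One can replace $C_\delta$ by $256/\delta$ if the $f_a$ all lie in the first eigenspace, or if they span all eigenspaces with eigenvalue in $(0,(2-\delta)\rho]$.
\end{thm}
\begin{proof}
The sum is $Q$ evaluated at the identity matrix, so it is at most $K(I)k$. Lemmas \ref{general} and \ref{first} give the general case and the case of the first eigenspace. The remaining case follows from Lemma \ref{full}, where $w_a\ge1/16$.

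To bound $k$ we may take $I$ and $w$ as in Lemma \ref{full}. The tensor $G_w$ acts on an $n$-dimensional space, so
$$\Big(\sum_{a\in I}\nu_a^{-3}\Big)^2=(\E\Tr G_w)^2\le n\,Q(w)\le\frac n\delta\sum_{a\in I}\nu_a^{-3}\ .$$
Hence $k(2-\delta)^{-3}\le\sum\nu_a^{-3}\le n/\delta$.
\end{proof}

\section{Approximate normality on large subspaces}

We can now use \eqref{stein}. To pass from most functions to all functions in a subspace we follow V.~Milman's proof of Dvoretzky's theorem \cite{vm}. We need the following facts (see \cite[Chapters 4 and 5]{ver}).
\begin{enumerate}
\item An $L$-Lipschitz function on $S^{k-1}$ exceeds its mean by $s$ with probability at most $2e^{-cks^2/L^2}$.
\item The sphere $S^{d-1}$ has a $\frac14$-net with at most $9^d$ points. For a quadratic form, the maximum of the absolute value on the sphere is at most twice its maximum on such a net.
\end{enumerate}

\begin{thm}\label{subspace}
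Let $M$ be closed and connected, with $Ric_H\ge\rho g$ and $\rho>0$. Let $V$ be a $k$-dimensional subspace of one eigenspace, with eigenvalue $\nu\in(0,(2-\delta)\rho]$. Let $E\subset V$ be a uniformly random subspace of dimension $d$, $1\le d\le k$. With probability at least $1-e^{-d}$,
$$d_{TV}(f(X),Z)\le C_\delta\sqrt{\frac dk}\qquad\text{for all }f\in E\text{ with }\norm f_2=1\ .$$
\end{thm}
\begin{proof}
Identify $V$ with $\R^k$ through an orthonormal basis $(f_a)_{a\in I}$, and write $K=K(I)$. For symmetric $A$ put $D(A)=\Tr(A\Gamma)-\nu\Tr A$, a function of mean zero on $M$. Every orthonormal basis of $V$ consists of eigenfunctions. So we may diagonalize $A$, and Lemma \ref{var} gives
$$\norm{D(A)}_2\le10\sqrt K\,\norm A\ .$$
Thus $\Psi(\theta)=\norm{D(\theta\theta^T)}_2$ is $20\sqrt K$-Lipschitz on $S^{k-1}$. By \eqref{stein}, $d_{TV}(\ip\theta W,Z)\le2\Psi(\theta)$. The formula for fourth moments on the sphere and Lemma \ref{var} give
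$$\int\Psi^2\,d\theta=\frac{2\,\E\norm{\Gamma-\E\Gamma}^2+\Var(\Tr\Gamma)}{k(k+2)}\le\frac{102K}k\ .$$

Realize $E$ as a random rotation of a fixed subspace, and rotate a $\frac14$-net of its unit sphere along with it. By a union bound, $\Psi\le C\sqrt{Kd/k}$ on the net with probability at least $1-e^{-d}$. For each $h$ with $\norm h_2=1$, the function $\theta\mapsto\E[hD(\theta\theta^T)]$ is a quadratic form, and $\Psi$ is the supremum of their absolute values. Hence $\Psi\le2C\sqrt{Kd/k}$ on the unit sphere of $E$. Lemma \ref{general} completes the proof.
\end{proof}

\section{The optimal rate for a typical combination}

For $d=1$, Theorem \ref{subspace} gives the rate $k^{-1/2}$. To reach $1/k$, and to allow distinct eigenvalues, we use the cancellation in the average over $\theta$ directly.

\subsection{An approximation theorem for random projections}

As in \cite{df,bcg}, we write the mean square error in terms of two independent copies of the vector. The third condition below is what lets us work with densities.

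\begin{thm}\label{proj}
Let $W$ be a random vector in $\R^k$ with mean zero and identity covariance, and let $W'$ be an independent copy. Suppose that for some $L\ge1$ and $\epsilon\ge1/k$:
\begin{enumerate}
\item $\Var|W|^2\le L\epsilon k^2$ and $\norm{\E W^{\otimes3}}^2\le L\epsilon k^2$;
\item $\E\ip W{W'}^8\le Lk^4$;
\item there is an event $\Omega_0$ with $\PP(\Omega_0^c)\le L\epsilon$ and $\E[\mathbf 1_{\Omega_0}|W-y|^{-2}]\le L/k$ for all $y\in\R^k$.
\end{enumerate}
Then, with $C(L)$ depending only on $L$,
$$\Big(\int_{S^{k-1}}d_{TV}(\ip\theta W,Z)^2\,d\theta\Big)^{1/2}\le C(L)\,\epsilon\ .$$
\end{thm}
\begin{proof}
In this proof $C$ may depend on $L$. We may assume that $\epsilon$ is small in terms of $L$, and in particular that $k\ge4$. A standard Gaussian vector $\xi$ satisfies the hypotheses with an absolute constant, because $\E|\xi-y|^{-2}\le\E|\xi|^{-2}=1/(k-2)$ by Anderson's inequality. After enlarging $L$ we can treat $W$ and $\xi$ alike.

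Put $U=W/\sqrt k$ and $\Omega=\Omega_0\cap\{||U|^2-1|\le\frac14\}$. Then $\PP(\Omega^c)\le C\epsilon\le\frac12$. Let $\sigma_1$ be the law of $U$ given $\Omega$, and define $\sigma_2$ in the same way from $\xi$. Write $\sigma=\sigma_1-\sigma_2$ and $\bar\sigma=\sigma_1+\sigma_2$. Conditions 3 and 2 give
\begin{equation}\label{two}
\iint\frac{d\bar\sigma(u)d\bar\sigma(v)}{|u-v|^2}\le C\ ,\qquad\iint\ip uv^8d\bar\sigma(u)d\bar\sigma(v)\le2\sum_{i=1}^2\Big\Vert\int u^{\otimes8}d\sigma_i\Big\Vert^2\le\frac C{k^4}\ .
\end{equation}
Let $m_\theta$ be the image of $\sigma$ under $u\mapsto\sqrt k\ip\theta u$. Conditioning changes each law by at most $C\epsilon$ in total variation. Also $\norm q_1^2\le\pi\int(1+s^2)q^2ds$ for any function $q$ on $\R$. So it suffices to show that $m_\theta$ has a density $q_\theta$ for almost every $\theta$, and that
\begin{equation}\label{goal}
\mathcal E:=\int\!\!\int_\R(1+s^2)\,q_\theta(s)^2\,ds\,d\theta\le C\epsilon^2\ .
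\end{equation}

\emph{Step 1: a formula for $\mathcal E$.} Let $\varphi_\eta$ be the centered normal density with variance $\eta$. Then
$$\norm{m_\theta*\varphi_\eta}_2^2+\norm{(s\,m_\theta)*\varphi_\eta}_2^2=\iint\big(1+k\ip\theta u\ip\theta v\big)\,\varphi_{2\eta}\big(\sqrt k\ip\theta{u-v}\big)\,d\sigma(u)d\sigma(v)\ .$$
By Plancherel's theorem the left side increases as $\eta\downarrow0$. Its limit is $\int(1+s^2)q_\theta^2\,ds$ if $m_\theta$ has a square integrable density, and is infinite otherwise.

For $u\ne v$, the density of $\sqrt k\ip\theta{u-v}$ is continuous. Its maximum is attained at $0$ and equals $\omega_k/|u-v|$ with $\omega_k\le1$. Given $\ip\theta{u-v}=0$, the mean of $\ip\theta u\ip\theta v$ is $|u^\perp|^2/(k-1)$, where $u^\perp$ is the component of $u$ orthogonal to $u-v$. So the average over $\theta$ of the integrand tends to
$$\Phi(u,v)=\frac{\omega_k}{|u-v|}\Big(1+\frac k{k-1}|u^\perp|^2\Big)\ ,\qquad|u^\perp|^2=\frac{|u|^2|v|^2-\ip uv^2}{|u-v|^2}\ .$$
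On the support of $\bar\sigma\otimes\bar\sigma$ this average is bounded in absolute value by $(1+2k)/|u-v|$, which is integrable by \eqref{two}. Hence $q_\theta$ exists for almost every $\theta$, and $\mathcal E=\iint\Phi\,d\sigma d\sigma$.

\emph{Step 2: expansion of the kernel.} Put $\alpha=|u|^2-1$, $\beta=|v|^2-1$ and $z=\ip uv$. Then $|u-v|^2=2+\alpha+\beta-2z$, and $\Phi$ is a function of $(\alpha,\beta,z)$. On the support $|\alpha|,|\beta|\le\frac14$. Taylor's formula at $z=0$ gives
$$\Phi=\sum_{r=0}^3\Phi_r(\alpha,\beta)z^r+R\ ,\qquad|R|\le\frac{Cz^4}{|u-v|}\ .$$
Indeed, for $|z|\le\frac12$ we have $\frac12\le|u-v|^2\le4$ and the fourth derivative in $z$ is bounded. For $|z|>\frac12$ it is enough that $\Phi\le C/|u-v|$ and that the polynomial is bounded. By \eqref{two} and Cauchy--Schwarz, $R$ contributes at most $C/k^2$ to $\mathcal E$.

The functions $\Phi_r$ are smooth on $[-\frac12,\frac12]^2$, with bounds on their derivatives that are uniform in $k$. Multiply them by a fixed smooth cutoff and expand in Fourier series. On $[-\frac14,\frac14]^2$ this gives
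$$\Phi_r(\alpha,\beta)=\sum_{p,p'\in\mathbb Z}\widehat\Phi_r(p,p')e^{ip\alpha+ip'\beta}\ ,\qquad\sum_{p,p'}(1+p^2)(1+p'^2)|\widehat\Phi_r(p,p')|\le C\ .$$
Define the tensors $S_r(p)=\int e^{ip(|u|^2-1)}u^{\otimes r}d\sigma(u)$. Then $|\iint e^{ip\alpha+ip'\beta}z^rd\sigma d\sigma|\le\norm{S_r(p)}\norm{S_r(p')}$. So \eqref{goal} follows from
\begin{equation}\label{tensor}
\norm{S_r(p)}\le C(1+p^2)\,\epsilon\ ,\qquad r=0,1,2,3\ .
\end{equation}

\emph{Step 3: proof of \eqref{tensor}.} The contribution of $\sigma_1$ to $S_r(p)$ is $\E U^{\otimes r}+\E[hU^{\otimes r}]$, where
$$h=\frac{\mathbf 1_\Omega}{\PP(\Omega)}\,e^{ip(|U|^2-1)}-1\ .$$
The contribution of $\sigma_2$ has the same form. For $r\le2$ the two terms $\E U^{\otimes r}$ cancel. For $r=3$ each has squared norm at most $L\epsilon/k\le L\epsilon^2$.

The variable $|U|^2-1$ has mean zero and variance at most $L\epsilon$. Hence
$$|\E h|\le C(1+p^2)\epsilon\ ,\qquad\E|h|^2\le C(1+p^2)\epsilon\ .$$
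The first bound settles $r=0$. For $r=1$, Bessel's inequality gives $\norm{\E[hU]}^2\le\E|h|^2/k$. For $r=2,3$ take an independent copy $(U',h')$ and use condition 2:
$$\norm{\E[hU^{\otimes r}]}^2=\E\big[h\overline{h'}\ip U{U'}^r\big]\le\E|h|^2\,\big(\E\ip U{U'}^{2r}\big)^{1/2}\le\frac Ck\,\E|h|^2\ .$$
Since $1/k\le\epsilon$, this proves \eqref{tensor}.
\end{proof}

\subsection{Application to eigenfunctions}

Return to $W=F(X)$, with $|I|=k$ and $\nu_a\le2$ for $a\in I$. Put
$$\epsilon=k^{-2}\,\E\norm\Gamma^2\ .$$
Then $\epsilon\ge1/k$, because $\E\Gamma=\Lambda$. We verify the three conditions with an absolute constant $L$.

\begin{lem}\label{mom}
We have $\Var|W|^2\le16\epsilon k^2$, $\ \norm{\E W^{\otimes3}}^2\le12\epsilon k^2$ and $\E\ip W{W'}^8\le7^{16}k^4$.
\end{lem}
\begin{proof}
The first bound is Lemma \ref{var} with $w=1$. For the second, let $a,b,j\in I$ with $\nu_j$ the smallest of the three eigenvalues. Then $\nu_a+\nu_b-\nu_j\ge1$, so $c_{abj}^2\le4\gamma_{abj}^2$ by \eqref{tr1}. By symmetry and Bessel's inequality, $\sum_{a,b,j\in I}c_{abj}^2\le12\,\E\norm\Gamma^2$. For the third, \eqref{low} gives $\E\ip W{W'}^8\le7^8\,\E|W|^8$ and $\norm{\,|W|^2}_4\le\sum_a\norm{f_a}_8^2\le49k$.
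\end{proof}

Condition 3 follows from a Hardy inequality on the set where no single eigenvalue of $\Gamma$ dominates its trace.

\begin{lem}\label{hardy}
There is an event $\Omega_0$ with $\PP(\Omega_0^c)\le C\epsilon$ and $\E[\mathbf 1_{\Omega_0}|W-y|^{-2}]\le C/k$ for all $y\in\R^k$.
\end{lem}
\begin{proof}
The differential of $F$ satisfies $\norm{dF}^2=\Tr\Gamma$ and $\norm{dF}_{op}^2=\norm\Gamma_{op}$. Define
$$\psi=\frac{\norm{dF}-2\norm{dF}_{op}}{\sqrt k}\ ,\qquad\chi=\min\{1,(4\psi-1)_+\}\ ,\qquad\Omega_0=\{\psi(X)\ge\tfrac12\}\ .$$
Outside $\Omega_0$, either $\Tr\Gamma<9k/16$ or $\norm\Gamma_{op}>k/64$. We have $\E\Tr\Gamma\ge k$, and $\Var(\Tr\Gamma)\le100\epsilon k^2$ by Lemma \ref{var}. Also $\E\norm\Gamma_{op}^2\le\epsilon k^2$. Chebyshev's inequality gives $\PP(\Omega_0^c)\le C\epsilon$.

Both norms of $dF$ are invariant under parallel transport, and both are $1$-Lipschitz for the Hilbert--Schmidt norm. So $\psi$ is Lipschitz, with $\norm{\nabla\psi}^2\le\frac9k\sum_a\norm{\nabla^2f_a}^2$ almost everywhere. By \eqref{low}, $\E\norm{\nabla\chi}^2\le288<17^2$. On $\{\chi>0\}$ we have $\Tr\Gamma\ge k/16$ and $\norm\Gamma_{op}\le\frac14\Tr\Gamma$.

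Let $r=(|F-y|^2+\eta)^{1/2}$ with $\eta>0$. Then $\norm{\nabla\log r}^2\le\Tr\Gamma/r^2$, and on $\{\chi>0\}$,
$$\Delta_w\log r=\frac{\Tr\Gamma-\ip{F-y}{\Lambda F}}{r^2}-\frac{2\ip{F-y}{\Gamma(F-y)}}{r^4}\ge\frac{\Tr\Gamma}{2r^2}-\frac{|\Lambda F|}r\ .$$
Put $J=\E[\chi^2\Tr\Gamma/r^2]$, so that $\E[\chi^2/r^2]\le16J/k$. Multiply the last display by $\chi^2$ and integrate by parts. Since $\E|\Lambda F|^2\le4k$,
$$\frac J2\le-2\,\E\big[\chi\ip{\nabla\chi}{\nabla\log r}\big]+\E\frac{\chi^2|\Lambda F|}r\le34\sqrt J+8\sqrt J\ .$$
Thus $J\le84^2$. Let $\eta\downarrow0$ and note that $\chi=1$ on $\Omega_0$.
\end{proof}

By Lemmas \ref{mom} and \ref{hardy}, Theorem \ref{proj} applies to $W$ and gives the bound $Ck^{-2}\E\norm\Gamma^2$. Together with Theorem \ref{cov}, this proves our main result.

\begin{thm}\label{main}
Let $M$ be closed and connected, with $Ric_H\ge\rho g$ and $\rho>0$, and let $0<\delta\le1$. Let $(f_a)_{a\in I}$ be $k$ orthonormal eigenfunctions of $-\Delta_w$ with eigenvalues in $(0,(2-\delta)\rho]$. Then
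$$\Big(\int_{S^{k-1}}d_{TV}\Big(\sum_{a\in I}\theta_af_a(X),Z\Big)^2d\theta\Big)^{1/2}\le\frac{(2/\delta)^C}k\ ,$$
where $C$ is an absolute constant. The right side can be replaced by $C/(\delta k)$ if the $f_a$ all lie in the first eigenspace, or if they span all eigenspaces with eigenvalue in $(0,(2-\delta)\rho]$.
\end{thm}

\begin{rem}
We do not know whether the bound $C/(\delta k)$ holds for every family. Proposition \ref{hp} shows that the constant must grow at least like $1/\delta$.
\end{rem}

\section{Sharpness on spheres and their quotients}

All examples in this section have $H=0$. We detect non-normality through
$$d_{TV}(f(X),Z)\ge\tfrac12\big|\E\cos f(X)-e^{-1/2}\big|\ ,\qquad e^{-1/2}=0.606\ldots$$

We begin with the rate. On the round sphere $S^{k-1}$, $k\ge4$, the first eigenspace has dimension $k$, and $\nu_1/\rho=(k-1)/(k-2)\le3/2$. Each normalized first eigenfunction has moments $\E f^{2r}=(2r-1)!!\prod_{i=0}^{r-1}(1+2i/k)^{-1}$. Summing the cosine series gives
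$$\E\cos f=e^{-1/2}\Big(1-\frac1{4k}\Big)+O(k^{-2})\ .$$
So the rate $1/k$ in Theorem \ref{main} cannot be improved.

Next we approach the threshold from below.

\begin{prop}\label{hp}
The quaternionic projective space $\mathbb HP^m$ has $Ric=\rho g$ and $\nu_1=(2-\delta)\rho$ with $\delta=2/(m+2)$. As $m\to\infty$:
\begin{enumerate}
\item the multiplicity of $\nu_1$ is $(1+o(1))\,n/\delta$;
\item the first eigenspace has a subspace of dimension $m=(2+o(1))/\delta$ in which every normalized $f$ satisfies $d_{TV}(f(X),Z)\ge1/100$ for large $m$.
\end{enumerate}
\end{prop}
\begin{proof}
Write $\mathbb HP^m=S^{4m+3}/Sp(1)$, with coordinates $q_0,\dots,q_m\in\mathbb H$ on the sphere. Then $n=4m$ and $\rho=4(m+2)$. The first eigenfunctions are the traceless quaternionic Hermitian forms in $q$, with eigenvalue $8(m+1)$ and multiplicity $m(2m+3)$; see \cite{besse}. Since $n/\delta=2m(m+2)$, the first claim follows.

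For the second, take the span of the functions $\mathrm{Re}(q_a\overline{q_0})$, $1\le a\le m$. Real rotations of $(q_1,\dots,q_m)$ show that its normalized members all have the same law. This law tends to that of $\frac12\sum_{s=1}^4Z_sZ_s'$, where the $Z_s,Z_s'$ are independent standard normals. So $\E\cos f\to(5/4)^{-2}=0.64$.
\end{proof}

Just above the threshold, normality can fail for the whole first eigenspace.

\begin{thm}\label{sharp}
For every $\eta\in(0,1)$ and all sufficiently large $k$ there is a closed connected manifold with $Ric\ge g$ whose first eigenvalue is less than $2+\eta$ and has multiplicity $k$, and on which every normalized first eigenfunction satisfies
$$d_{TV}(f(X),Z)\ge\frac1{25}\ .$$
\end{thm}
\begin{proof}
Start with a round sphere $S^m$ with $Ric=(1+\eta/4)g$, and let $y_1,\dots,y_{m+1}$ be the coordinates of the corresponding unit vector. The first eigenvalue is $b=(1+\eta/4)m/(m-1)$, and its eigenfunctions are odd under $y\mapsto-y$. The first nonzero eigenvalue on even functions is $b_+=2b(m+1)/m>2b$. Let $\phi=\sqrt{m+1}\,y_1$. Since $\E e^{-\phi^2/2}\to2^{-1/2}$ as $m\to\infty$, we can fix $m$ with $b<1+\eta/2$ and $\E e^{-\phi^2/2}>0.7$.

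Now multiply the metric by $e^{2ty_1^2}$. The coordinate reflections remain isometries, and each $y_i$ is the simple lowest eigenfunction of its own parity class. Differentiate the Rayleigh quotient at $t=0$. The derivative of the eigenvalue issuing from $y_i$ is
$$\E\big[y_1^2\big((m-2)(1-y_i^2)-m^2y_i^2\big)\big]$$
times a positive factor independent of $i$. It is strictly smallest for $i=1$, because $\E y_1^4>\E y_1^2y_2^2$. For a small $t>0$ we thus obtain a manifold $N$, still symmetric under $y\mapsto-y$, whose first eigenvalue is simple. Denote the perturbed objects again by $b$, $b_+$ and $\phi$. By continuity, $\phi$ is odd and
$$Ric\ge g\ ,\qquad1<b<1+\eta/2\ ,\qquad b_+>2b\ ,\qquad\E e^{-\phi^2/2}>0.7\ .$$

Choose $a$ with $b<a<\min\{1+\eta/2,\ b_+-b\}$. Give $S^{k-1}$ the round metric with first eigenvalue $a$. Its Ricci curvature is $a(k-2)/(k-1)$, which is at least $1$ for large $k$. Let
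$$M=(S^{k-1}\times N)\big/\big((x,y)\sim(-x,-y)\big)\ .$$
The involution is a free isometry, so $M$ is a closed connected manifold with $Ric\ge g$. Products of two even or two odd eigenfunctions of the factors form an eigenbasis of $M$. A nonconstant product of even eigenfunctions has eigenvalue at least $\min\{2a,b_+\}>a+b$. Hence the first eigenvalue of $M$ is $a+b<2+\eta$. Regarding $x$ as a unit vector, the normalized first eigenfunctions are exactly
$$f(x,y)=\sqrt k\,\ip\theta x\,\phi(y)\ ,\qquad\theta\in S^{k-1}\ .$$
They all have the same law, and $\E\cos f\to\E e^{-\phi^2/2}>0.7$ as $k\to\infty$. Since $\frac12(0.7-e^{-1/2})>1/25$, the theorem follows.
\end{proof}

\end{document}
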